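# Unavoidable Bias and the Bias-Variance Trade-Off for Margin Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the bias of a classifier can be made when labels are noise-free and the input distribution is arbitrary. For the logistic loss and $n$ training examples, every hypothesis class behaves in one of three ways: its least worst-case bias is eventually zero, is of order $1/n^2$ up to logarithms, or is constant. We characterize each case combinatorially. Decision stumps fall in the first case, whereas depth-two trees and linear classifiers in the plane fall in the second. We also find the bias-variance trade-off. With variance at most $V$, every class of VC dimension $d$ admits bias $d^2/(n\min\{n,\,d+\log V\})$ up to logarithms, and for halfspaces no learner does better. Thus the least bias is the square of the least risk, and approaching it costs exponential variance. As a consequence, we identify exactly the classes on which boosting can be replaced by variance reduction.

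## 1 INTRODUCTION

A bias-variance decomposition separates the error that averaging can remove from the error that it cannot. Wood et al. (2022) established such a decomposition for gradient-symmetric margin losses, a family that includes the logistic loss. Later work developed the consequences of such decompositions for ensembles (Wood et al., 2023) and characterized the losses that have one (Heskes, 2025).

These results define bias and variance, but do not say which values a learning algorithm can achieve. Must a classifier trained on $n$ examples be biased at all? If so, how much variance does it cost to reduce the bias? Lower bounds of this kind are known for particular estimation problems (Low, 1995; Derumigny and Schmidt-Hieber, 2023), but we know of no corresponding theory for distribution-free classification. The questions also bear on a debate that Wood et al. (2022) name as a use for their decomposition: whether boosting works by reducing bias or variance.

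We answer both questions, up to logarithmic factors, for noise-free labels. Our lower bounds allow the learner to be improper and computationally unrestricted. Our contributions are the following.

- We prove a trichotomy for the least worst-case bias of an arbitrary hypothesis class. The cases are determined by the VC dimension and a new property, which we call being *nested*. The trichotomy also governs the zero-one error of arbitrarily large majority votes.
- We construct, for every class of VC dimension $d$, a learner with logistic bias $(d/n)^2$ up to logarithms. For comparison, the optimal expected error is of order $d/n$ (Haussler et al., 1994).
- We extend the construction to every variance budget above a constant, and prove a lower bound for halfspaces that matches it along the whole curve.
- We show that averaging models trained on samples of a fixed size can reach arbitrary accuracy, as boosting does, if and only if the class is not nested.

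Table 1 shows where some familiar classes fall.

| Class | Finite VC dimension? | Nested? | Least logistic bias |
|---|:-:|:-:|:-:|
| Classes of finite Littlestone dimension | ✓ | ✗ | eventually $0$ |
| Decision stumps; axis-parallel boxes | ✓ | ✗ | eventually $0$ |
| Depth-two decision trees in $\mathbb R^2$ | ✓ | ✓ | $1/n^2$ |
| Halfspaces in $\mathbb R^d$, $2\le d\le n$ | ✓ | ✓ | $(d/n)^2$ |
| All classifiers on an infinite set | ✗ | ✓ | $\log 2$ |

*Table 1: Examples of Classes and Their Unavoidable Bias, up to Logarithmic Factors.*

## 2 PRELIMINARIES

**Margin Losses** Throughout, $\ell:\mathbb R\to\mathbb R_+$ is strictly convex and differentiable, and $\ell(v)\to0$ as $v\to\infty$. It is also *gradient-symmetric*, meaning that $\ell'(v)+\ell'(-v)$ is constant. We scale this constant to $-1$, so that

$$\ell(-v)=\ell(v)+v. \tag{1}$$

It follows that $-1<\ell'<0$ and $\ell(v)>\max\{0,-v\}$. For $p\ge 0$, put

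$$\underline L(p)=\inf_{v\ge0}\,[\ell(v)+pv].$$

By (1), this is the usual minimum risk when $p\le1/2$, and it equals $\ell(0)$ when $p\ge 1/2$. It is non-decreasing, and $\underline L(Kp)\le K\underline L(p)$ for $K\ge1$. For small $p$, it is of order $p\log(1/p)$ for the logistic and Laplacian losses, and of order $\sqrt p$ for the canonical boosting loss. The letters $c,C$ denote positive constants that depend only on $\ell$.

**Learners** Let $\mathcal H$ be a non-empty class of functions $\mathcal X\to\{-1,+1\}$. A distribution $P$ on $\mathcal X\times\{-1,+1\}$ is *realizable* if some $h\in\mathcal H$ has zero error on it. We take distributions to have finite, but arbitrarily large, support. This avoids questions of measurability and only strengthens the lower bounds.

A *learner* is a bounded real function $f(x;\mathcal D)$ of an input $x$ and a training set $\mathcal D$ of $n$ examples. Its bound $\Lambda$ may be arbitrarily large, and appears in none of our theorems. Some such condition is needed. On a countable domain, an unbounded learner could give its first example a weight that grows rapidly along the domain, and so have negligible bias for every labelling. Internal randomness can be averaged out without changing the bias or increasing the variance.

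**Bias and Variance** Let $D\sim P^n$ and $(X,Y)\sim P$ be independent. The *central model* is $f^\ast_P(x)=\mathbb E_D f(x;D)$. Wood et al. (2022) showed that

$$\underbrace{\mathbb E\,\ell(Yf(X;D))}_{\text{expected risk}}=\underbrace{\mathbb E\,\ell(Yf_P^\ast(X))}_{\text{bias}}+\underbrace{\mathbb E\,B_\ell\big(f(X;D),f_P^\ast(X)\big)}_{\text{variance}}, \tag{2}$$

where $B_\ell(u,v)=\ell(u)-\ell(v)-\ell'(v)(u-v)$. In general the first term on the right also contains the noise, which is zero here.

We write $\mathrm{bias}_n(\mathcal H,V)$ for the infimum of the worst-case bias over learners whose worst-case variance is at most $V$. Both worst cases are over realizable $P$. The *unavoidable bias* is $\mathrm{bias}_n(\mathcal H)=\mathrm{bias}_n(\mathcal H,\infty)$.

This quantity has a direct meaning for ensembles. Since $\ell$ is convex and 1-Lipschitz, the average $\bar f$ of $M$ independently trained copies of $f$ satisfies

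$$\text{bias of }f\ \le\ \text{expected risk of }\bar f\ \le\ \text{bias of }f+\Lambda/\sqrt M. \tag{3}$$

So $\mathrm{bias}_n(\mathcal H)$ is the best risk that averaging can approach when each member sees $n$ examples. Similarly, let $\mathrm{vote}_n(\mathcal H)$ be the infimum of the worst-case expected zero-one error of a majority vote of $M$ independently trained copies of a learner. Here the infimum is over all odd $M$ and all randomized $\pm1$-valued learners on $n$ examples.

## 3 UNAVOIDABLE BIAS FOR MARGIN LOSSES

### 3.1 A Trichotomy

We first describe the structure that makes bias unavoidable. Informally, it is a hierarchy of clusters in which the prevailing label reverses each time we zoom in on a random point.

**Definition 1 (Nested Class).** Let $X$ be an $\mathcal X$-valued random variable on a finite probability space. Let $\Pi_1,\dots,\Pi_m$ be partitions of that space, each refining the one before. For an outcome $\omega$, let $\mu_j^\omega$ be the law of $X$ conditional on the cell of $\Pi_j$ that contains $\omega$. Call $\omega$ *good* if a single $h\in\mathcal H$ satisfies

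$$\mu_j^\omega\{x:h(x)\ne(-1)^j\}\le\delta\qquad\text{for }j=1,\dots,m.$$

This structure is an *$(m,\delta)$-nest* if the good outcomes have probability at least $1/2$. The class $\mathcal H$ is *nested* if it has an $(m,\delta)$-nest for every $m\ge1$ and $\delta>0$.

The definition involves neither a learner nor a loss. Every class of infinite VC dimension is nested, so exactly one of the following cases applies to any class.

**Theorem 1 (Trichotomy for Unavoidable Bias).** *Let $\mathcal H$ have VC dimension $d\le\infty$.*

1. *If $\mathcal H$ is not nested, then $\mathrm{bias}_n(\mathcal H)=0$ for all sufficiently large $n$.*
2. *If $\mathcal H$ is nested and $d<\infty$, then for all $n\ge2$,*
$$\tfrac1{516}\,\underline L(n^{-2})\ \le\ \mathrm{bias}_n(\mathcal H)\ \le\ Cd^2(\log n)^3\,\underline L(n^{-2}).$$
3. *If $d=\infty$, then $\mathrm{bias}_n(\mathcal H)=\ell(0)$ for all $n$.*

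All proofs are given in the appendices.

For the logistic loss, the theorem says that no class has unavoidable bias of order $1/n$, $1/n^3$ or $e^{-n}$. It also shows that a small enough bias improves itself. If a learner beats the lower bound in case 2 at even one sample size, then at some fixed sample size the bias can be made arbitrarily small.

The exponent two comes from polynomials. If we mix a new cluster into $P$ with weight $t$, the central model is a polynomial of degree $n$ in $t$. Such a polynomial can change sign at $t\ll 1/n^2$ only by being much larger elsewhere in $[0,1]$. Each level of a nest therefore doubles the outputs of a low-bias learner, which cannot continue indefinitely. This doubling follows Beigel's (1994) lower bound on perceptron weights.

The converse shows that nests are the only obstruction. If the bias is positive, duality gives a reweighted problem in which the label is almost independent of the input and the training set, as in the hard-core lemma (Impagliazzo, 1995). In that problem we can repeatedly reverse the label of a test point while keeping all examples drawn so far. This process builds a nest.

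The same three cases arise without a surrogate loss.

**Corollary 1 (Trichotomy for Majority Votes).** *In case 1 of Theorem 1, $\mathrm{vote}_n(\mathcal H)=0$ for all sufficiently large $n$. In case 3, $\mathrm{vote}_n(\mathcal H)=1/2$. In case 2, for $n\ge2$,*

$$\frac1{512n^2}\le\mathrm{vote}_n(\mathcal H)\le\frac{Cd^2(\log n)^4}{n^2}.$$

### 3.2 Examples of Nested Classes

The boundary between the first two cases runs between some of the simplest models in use.

**Proposition 1.** *Classes of finite Littlestone dimension, decision stumps in $\mathbb R^p$ and axis-parallel boxes in $\mathbb R^p$ are not nested. Classes of infinite VC dimension, depth-two axis-parallel decision trees in $\mathbb R^2$ and halfspaces in $\mathbb R^d$ for $d\ge2$ are nested.*

Stumps have infinite Littlestone dimension. The property of having no unavoidable bias therefore lies strictly between online learnability and PAC learnability.

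## 4 BIAS-VARIANCE TRADE-OFF FOR MARGIN LOSSES

Theorem 1 places no limit on the variance. We now impose one, and also track the dependence on $d$.

### 4.1 Reducing the Bias

**Theorem 2 (Achievable Trade-Off).** *Let $\mathcal H$ have VC dimension $1\le d<\infty$. For $n\ge2$ and $1+\ell(0)\le V\le\infty$,*

$$\mathrm{bias}_n(\mathcal H,V)\le\underline L\!\left(\frac{Cd^2(\log n)^3}{n\min\{n,\ d+\log V\}}\right).$$

The learner is built from boosting by filtering (Freund, 1995). Boosting needs only $O(d\log n)$ examples, but they must come from regions of small probability $p$, and rejection sampling spends about $1/p$ draws on each.

We run the booster with many different caps on the number of draws, and combine the runs with positive and negative coefficients. In expectation, the combination behaves exactly like a booster whose sampler needs only about $1/\sqrt p$ draws. The bias depends only on this expectation. The size of the coefficients is paid for in variance.

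### 4.2 A Matching Lower Bound for Linear Classifiers

**Theorem 3 (Unavoidable Trade-Off).** *Let $\mathcal H_d$ be the class of affine halfspaces in $\mathbb R^d$. For $n\ge d\ge2$ and $1+\ell(0)\le V\le\infty$,*

$$\mathrm{bias}_n(\mathcal H_d,V)\ge\frac{c\,d^2}{n\min\{n,\ d+\log(nV)\}}.$$

For the logistic and Laplacian losses, Theorems 2 and 3 agree up to powers of $\log n$, simultaneously in $n$, $d$ and $V$. The resulting curve has three parts.

- While $\log V\le d$, the least bias is about $d/n$, the same as the least risk.
- For $d\le\log V\le n$, it is about $d^2/(n\log V)$.
- Once $\log V\ge n$, it stays at about $(d/n)^2$.

In particular, when $t$ exceeds a constant, achieving bias $d/(tn)$ requires a variance budget of at least $e^{cdt}/n$.

The factor $d^2$ comes from hiding each level of a nest behind a random polynomial, as in secret sharing (Shamir, 1979). Fewer than $d$ examples from a level then reveal essentially nothing about the label of another point on it.

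## 5 CONNECTIONS TO EXISTING WORK

Our results relate to three lines of work: ensemble methods, lower bounds in statistical estimation, and quantum learning.

### 5.1 Connection to Boosting and Bagging

Breiman (1998) attributed the success of boosting mainly to variance reduction. Schapire et al. (1998) disputed this, and Mease and Wyner (2008) reopened the question. One precise version asks whether *any* base learner, with all of its variance averaged away, could do what boosting does.

**Corollary 2 (Averaging Versus Boosting).** *Let $\mathcal H$ have VC dimension $1\le d<\infty$.*

1. *Boosting $T$ models, each fitted to $O(d)$ examples from a reweighting of $P$, achieves expected risk at most $\underline L(e^{-T/8})$.*
2. *Averaging models fitted to some fixed number of examples from $P$ itself can achieve arbitrarily small worst-case expected risk if and only if $\mathcal H$ is not nested.*
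3. *For halfspaces in $\mathbb R^d$ with $d\ge2$, any average of models fitted to $O(d)$ examples from $P$ has worst-case expected risk bounded below independently of $d$.*

On nested classes, then, boosting removes bias that no choice of base learner could have avoided. The lower bounds also cover bagging with subsamples of size $n$ drawn without replacement from a dataset of any size, since such an ensemble has the same central model as its members.

Votes of consistent learners attain the optimal PAC rate when each voter sees a constant fraction of the data (Hanneke, 2016; Larsen, 2023; Rawal and Zhivotovskiy, 2026). These results give error $O(d/n)$ for voters with $n$ examples each. Corollary 1 finds the limit when both the voters and their number are unrestricted. Karbasi and Larsen (2024) proved that boosting is hard to parallelize against an adversarial weak learner. Our lower bounds hold for the best possible base learner.

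### 5.2 Connection to Trade-Offs in Estimation

Low (1995) and Derumigny and Schmidt-Hieber (2023) proved that a bias-variance trade-off is unavoidable in Gaussian white noise and related models. Their arguments use the variance to bound how far an expectation can move between nearby distributions. Such bounds weaken as the variance budget grows, whereas the floors in Theorems 1 and 3 hold at $V=\infty$.

Combining estimators at several sample sizes with signed coefficients, as we do in Theorem 2, is the idea of the generalized jackknife (Schucany et al., 1971).

### 5.3 Connection to Quantum Learning

Salmon et al. (2024) showed that a quantum learner with access to the circuit generating its data reaches error $\varepsilon$ with $\widetilde\Theta(d/\sqrt\varepsilon)$ queries. Their algorithm applies Grover search to find counterexamples. Theorem 2 at $V=\infty$ is a classical counterpart of their upper bound, with a Chebyshev polynomial in place of the search.

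Their lower bound has no such counterpart. It is supported on a finite shattered set, on which the unavoidable bias is zero by Theorem 1 and Proposition 1.

## 6 CONCLUSION

We have classified all hypothesis classes by their unavoidable bias. For the logistic and Laplacian losses, we have also determined the bias-variance trade-off of linear classifiers, which is the worst among classes of comparable VC dimension.

Several questions remain. Our bounds leave logarithmic gaps. For slowly decaying losses, such as the canonical boosting loss, they determine the dependence of the unavoidable bias on $n$, but not the full trade-off. The lower bounds apply to any model of label noise that includes the noise-free case, but we do not have matching upper bounds under noise.

## A Proofs for Section 3

Both appendices use the following standard facts. Apart from these, the proofs of Theorems 2 and 3 are independent of this appendix.

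**(F1) Consistent hypotheses** (Blumer et al., 1989). For a labelled sample $S$ and a labelled distribution $Q$, let $e(S,Q)$ be the largest error on $Q$ of any $h\in\mathcal H$ consistent with $S$, or zero if there is none. Suppose $\mathcal H$ has VC dimension at most $d$, where $d\ge1$. For each $\alpha>0$ there is a constant $C_\alpha$ such that $\mathbb E_{S\sim Q^k}\,e(S,Q)\le\alpha$ for every $Q$ and every $k\ge C_\alpha d$.

**(F2) Nearly realizable distributions.** Suppose some $h\in\mathcal H$ has error at most $\delta<1$ on $P$. Conditioning on $h$ being correct gives a realizable $P'$ within total variation $\delta$ of $P$. Hence $|f_P^\ast-f_{P'}^\ast|\le2n\Lambda\delta$ everywhere. For a fixed learner, the bias and the expected risk change by $O(\delta)$, uniformly in $P$.

**(F3) Polynomial inequalities.** Let $q$ be a real polynomial of degree at most $n$.

- (a) (Markov) $\max_{[0,1]}|q'|\le2n^2\max_{[0,1]}|q|$.
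- (b) (Ehlich and Zeller, 1964) $\max_{[0,1]}|q|\le\sqrt2\max_{1\le i\le 2n}|q(t_i)|$, where $t_i=\sin^2\frac{(2i-1)\pi}{8n}$.
- (c) (Bernstein) If $z\in\mathbb C$ and $|z-a|+|z-b|=(b-a)\cosh\rho$ with $\rho\ge 0$, then $|q(z)|\le e^{n\rho}\max_{[a,b]}|q|$.

### A.1 Nests Force Bias

**Lemma 1.** *Let $t_0=1/(12n^2)$, and let $t_1,\dots,t_{2n}$ be as in (F3b). Then $\sum_{i=0}^{2n}1/t_i\le32n^2$. Moreover, let $A>0$ and let $q$ have degree at most $n$. If $q(0)\le-A$ and $q(t_i)>-A/2$ for all $i$, then $q(t_i)\ge2A$ for some $i$.*

*Proof.* For $i\ge1$ we have $t_i\ge((2i-1)/4n)^2$, so the sum is at most $(12+2\pi^2)n^2\le 32n^2$.

If the second claim fails, then $|q(t_i)|\le2A$ for all $i$. By (F3a) and (F3b), $|q'|\le4\sqrt2n^2A$ on $[0,1]$. Thus $q(t_0)\le-A+\sqrt2A/3<-A/2$, a contradiction. ∎

**Lemma 2.** *Let $\mathcal H$ be nested, $f$ a learner and $\gamma>0$. Then some realizable $P$ satisfies*

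$$P(Yf_P^\ast<\gamma)\ge\frac14\qquad\text{or}\qquad P(Yf_P^\ast\le-\gamma/4)\ge\frac1{128n^2}.$$

*Proof.* Suppose not, and put $A=3\gamma/4$. Choose $0<\delta'\le1/(128n^2)$ with $2n\Lambda\delta'\le\gamma/8$. By (F2), whenever some $h\in\mathcal H$ has error at most $\delta'$ on $P$,

$$P(Yf_P^\ast<A)\le\frac12,\qquad P(Yf_P^\ast\le-A/2)\le\frac1{64n^2}. \tag{4}$$

Let $\theta=1/(4n+2)$, choose $m$ with $2^{m-1}A>\Lambda$, and take an $(m,\theta^m\delta')$-nest. Let $C_0$ be the whole probability space and $G_0$ the set of good outcomes. We construct decreasing cells $C_j\in\Pi_j$, sets $G_j\subseteq G_{j-1}\cap C_j$ and distributions $P_j$ such that

$$\Pr(G_j\mid C_j)\ge\theta^{j+1},\qquad(-1)^jf^\ast_{P_j}(X(\omega))\ge2^{j-1}A\quad\text{for }\omega\in G_j. \tag{5}$$

At $j=m$ this contradicts $|f|\le\Lambda$.

At step $j$, averaging gives a cell $C_j\subseteq C_{j-1}$ with $\Pr(G_{j-1}\mid C_j)\ge\theta^j$. Let $K_j=G_{j-1}\cap C_j$, and let $Q_j$ be the law of $(X,(-1)^j)$ given $K_j$. Any outcome in $K_j$ is good and lies in $C_1,\dots,C_j$. Its hypothesis has error at most $\theta^m\delta'/\theta^i\le\delta'$ on each $Q_i$ with $i\le j$. So (4) holds for every mixture of $Q_1,\dots,Q_j$, and $P_j$ will be such a mixture.

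For $j=1$, take $P_1=Q_1$. The first part of (4) supplies $G_1$.

For $j>1$, let $P^t=(1-t)P_{j-1}+tQ_j$. For $\omega\in K_j$, the function

$$q_\omega(t)=(-1)^jf^\ast_{P^t}(X(\omega))$$

is a polynomial of degree at most $n$, with $q_\omega(0)\le-2^{j-2}A$. By (4) and Lemma 1,

$$\Pr\big(q_\omega(t_i)\le-A/2\text{ for some }i\ \big|\ K_j\big)\le\sum_i\frac1{64n^2t_i}\le\frac12.$$

For each remaining $\omega$, Lemma 1 gives a node $t_i$ with $q_\omega(t_i)\ge2^{j-1}A$. There are $2n+1$ nodes, so one node works for a set $G_j$ with $\Pr(G_j\mid K_j)\ge\theta$. Taking $P_j=P^{t_i}$ at that node gives (5). ∎

### A.2 Bias Forces Nests

**Lemma 3.** *Let $\mathcal H$ have finite VC dimension. Given $m$ and $\delta$, choose $k$ as in (F1) with $\alpha=\delta/(4m)$. If $\mathrm{bias}_{mk}(\mathcal H)>0$, then $\mathcal H$ has an $(m,\delta)$-nest.*

*Proof.* Put $n=mk$ and fix $0<\beta<\mathrm{bias}_n(\mathcal H)$. We carry out a construction for each integer $\Lambda\ge1$ and let $\Lambda\to\infty$, suppressing $\Lambda$ in the notation.

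**A problem with nearly uninformative data.** The learners with $|f|\le\Lambda$ form a compact set in the product topology. For each realizable $P$, those with bias at most $\beta$ form a closed subset. These subsets have empty intersection, so finitely many of them already do. The bias is convex in $f$. The minimax theorem therefore gives a prior $\pi$ on finitely many realizable distributions under which every such learner has average bias above $\beta$.

Let $f$ minimize this average. Draw $P\sim\pi$, and then $(X,Y)\sim P$ and $D\sim P^n$ independently. Define

$$w_P(x,y)=-\ell'(yf_P^\ast(x))\in(0,1),\qquad\Delta(x,\mathcal D)=\mathbb E\big[w_P(X,Y)\,Y\,\mathbf 1\{X=x,D=\mathcal D\}\big].$$

The derivative of the average bias with respect to $f(x;\mathcal D)$ is $-\Delta(x,\mathcal D)$. Hence $f=\Lambda\operatorname{sign}\Delta$ wherever $\Delta\ne0$, and so $\mathbb E[w_PYf_P^\ast]=\Lambda\|\Delta\|_1$.

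If $w=-\ell'(v)$, convexity gives $\ell(v)+wv\le\ell(\lambda)+w\lambda$ for every $\lambda$. Taking expectations,

$$\beta+\Lambda\|\Delta\|_1\le\ell(\lambda)+\lambda\,\mathbb Ew_P.$$

Setting $\lambda=0$ shows that $\|\Delta\|_1\to0$. Choosing $\lambda>0$ with $\ell(\lambda)=\beta/2$ shows that $\mathbb Ew_P$ is bounded away from zero.

For a sign $\sigma$ and a sample $\mathcal D$ of any fixed length $r\le n$, define the measure

$$Q^\sigma(P,x,\mathcal D)=\pi(P)\,P(x,\sigma)\,w_P(x,\sigma)\,P^r(\mathcal D).$$

We use the same symbol for its marginals and conditionals. The $(x,\mathcal D)$-marginals of $Q^+$ and $Q^-$ differ by at most $\|\Delta\|_1$ in $\ell_1$ norm. Their total masses sum to $\mathbb Ew_P$, so both masses are bounded away from zero for large $\Lambda$.

**Reversing the label repeatedly.** Write $\sigma_j=(-1)^j$. We now define a new random process. Draw $(P_1,X)$ from $Q^{\sigma_1}$, normalized, and let $D_0$ be empty. For $j=1,\dots,m$, do the following.

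1. Let $\nu_j$ be the conditional law of $X$ given $U_j=(P_j,D_{j-1})$.
2. Draw $k$ fresh independent points from $\nu_j$ and label them $\sigma_j$. Call this sample $S_j$, and put $D_j=(D_{j-1},S_j)$.
3. If $j<m$, draw $P_{j+1}$ from $Q^{\sigma_{j+1}}(\,\cdot\mid X,D_j)$. If this conditional is undefined, draw it from $\pi$.

Write $\Pr(\cdot)$ for the probability mass functions of this process. We claim that the ratios

$$R_j=\frac{\Pr(P_j,X,D_{j-1})}{Q^{\sigma_j}(P_j,X,D_{j-1})},\qquad R_j'=\frac{\Pr(P_j,X,D_j)}{Q^{\sigma_j}(P_j,X,D_j)}$$

are *tight*. By this we mean that $\lim_{K\to\infty}\limsup_{\Lambda\to\infty}\Pr(R>K)=0$, with infinite values allowed. Finite products of tight variables are tight. Also, if $\nu$ is a measure of mass at most one, then $\nu(Z)/\Pr(Z)$ has expectation at most one and is therefore tight. The same holds for conditional laws.

The ratio $R_1$ is the reciprocal of the mass of $Q^{\sigma_1}$, so it is tight. Suppose that $R_j$ is tight. Since $w_P\le1$, whenever $R_j$ is finite we have

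$$\frac{\nu_j(X)}{P_j(X,\sigma_j)}\le R_j\cdot\frac{\pi(P_j)\,P_j^{(j-1)k}(D_{j-1})}{\Pr(U_j)}.$$

The left side is therefore tight. Each point $x_i$ of $S_j$ has the same joint law with $U_j$ as $X$ does. It follows that

$$R_j'=R_j\prod_{i=1}^k\frac{\nu_j(x_i)}{P_j(x_i,\sigma_j)}$$

is tight. Hence so is

$$\frac{\Pr(X,D_j)}{Q^{\sigma_j}(X,D_j)}=R_j'\cdot\frac{Q^{\sigma_j}(P_j\mid X,D_j)}{\Pr(P_j\mid X,D_j)}, \tag{6}$$

where the identity holds whenever $R'_j$ is finite.

Consider the set of pairs $(x,\mathcal D)$ on which $Q^{\sigma_j}>2Q^{\sigma_{j+1}}$. Its $Q^{\sigma_j}$-mass is at most $2\|\Delta\|_1\to0$. By tightness of (6), the probability that $(X,D_j)$ lies in it also tends to zero. Outside this set, $R_{j+1}=\Pr(X,D_j)/Q^{\sigma_{j+1}}(X,D_j)$ is at most twice (6). So $R_{j+1}$ is tight, which proves the claim.

**The nest.** Let $\Pi_j$ be the partition generated by $D_j$, so that $\mu_j$ is the law of $X$ given $D_j$. Given $U_j$, the point $X$ is independent of $S_j$. Hence $\mu_j=\mathbb E[\nu_j\mid D_j]$. Attach the label $\sigma_j$ to both measures. Since $e(S_j,\cdot)$ is convex, Jensen's inequality and (F1) give

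$$\mathbb E\,e(S_j,\mu_j)\le\mathbb E\,e(S_j,\nu_j)\le\frac\delta{4m}.$$

So with probability at least $3/4$, we have $e(S_j,\mu_j)\le\delta$ for all $j$.

With probability tending to one, $R_m'$ is finite. In that case $D_m$ has positive probability under the realizable distribution $P_m$, so a single $h\in\mathcal H$ is consistent with $S_1,\dots,S_m$. When both events occur, the outcome is good. For large $\Lambda$ this has probability at least $1/2$. ∎

### A.3 Proofs of the Main Statements

*Proof of Theorem 1.* We first check that $d=\infty$ implies that $\mathcal H$ is nested. Index a shattered set by $\{0,\dots,N-1\}^m$, and let $X$ be uniform on it. Let $\Pi_j$ reveal the first $j-1$ digits. For each outcome, choose an $h$ that gives the label $(-1)^j$ to the points that first differ from $X$ in digit $j$. This is an $(m,1/N)$-nest.

*Case 1.* Here $d<\infty$, and for some $m$ and $\delta$ there is no $(m,\delta)$-nest. Lemma 3 gives $\mathrm{bias}_{mk}(\mathcal H)=0$. A learner may ignore examples, so the same holds for all larger $n$.

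*Case 2.* The upper bound follows from Theorem 2 with $V=\infty$. For the lower bound, let a learner have worst-case bias $b$, which is positive. If $4b\ge\ell(0)$, then $\underline L(n^{-2})\le4b$. Otherwise, apply Lemma 2 with $\gamma>0$ defined by $\ell(\gamma)=4b$. The first alternative would make the bias exceed $b$, so the second holds. Since $\ell(-v)\ge v$, it gives $b\ge\gamma/(512n^2)$. Thus

$$\underline L(n^{-2})\le\ell(\gamma)+\gamma/n^2\le516\,b.$$

*Case 3.* Let $P$ be uniform on $N$ shattered points, with independent fair labels. The test point appears in the training set with probability at most $n/N$. Averaged over the labels, $\mathbb E[Yf_P^\ast]\le\Lambda n/N$. By Jensen's inequality, the average bias is at least $\ell(\Lambda n/N)$, which tends to $\ell(0)$. The learner $f=0$ attains $\ell(0)$. ∎

*Proof of Corollary 1.* Given a learner $f$, let a voter predict $+1$ with probability $(1+f/\Lambda)/2$. Wherever $Yf_P^\ast\ge1$, a majority of $M$ voters errs with probability at most $e^{-M/(2\Lambda^2)}$. Also, $P(Yf_P^\ast<1)$ is at most the bias divided by $\ell(1)$. Hence $\mathrm{vote}_n\le\mathrm{bias}_n/\ell(1)$. Taking the logistic loss gives the upper bounds in cases 1 and 2.

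For the lower bound in case 2, let $f$ be the mean vote given the training set, and apply Lemma 2 with $\gamma=1/(2M)$. Either alternative gives $P(Yf_P^\ast<\gamma)\ge1/(128n^2)$. On that event, each vote is correct with probability below $1/2+1/(4M)$. Coupling with $M$ fair coins shows that the majority errs with probability at least $1/4$.

In case 3, the random labelling above forces error at least $(1-Mn/N)/2$, and random guessing attains $1/2$. ∎

*Proof of Proposition 1.* **Stumps.** The positive sets of stumps form $2p$ chains under inclusion. Suppose there is a $(2,\delta)$-nest, and fix a cell of $\Pi_1$. Let $E$ be the union of all positive sets of $\mu_1$-mass at most $\delta$. Since the support is finite, $\mu_1(E)\le2p\delta$. A good outcome has $\mu_2(E)\ge1-\delta$, and $\mu_2$ averages to $\mu_1$ over the cell. So the good outcomes have probability at most $2p\delta/(1-\delta)$, which is below $1/2$ for small $\delta$.

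**Boxes.** The negative set of a box is a union of sets from the same $2p$ chains. The same argument, applied to $\mu_2$ and $\mu_3$, rules out a $(3,\delta)$-nest for small $\delta$.

**Finite Littlestone dimension.** For some $n\ge1$, an online algorithm makes at most $n$ mistakes on every realizable sequence (Littlestone, 1988). Let $I_r$ indicate that it errs on each of the first $r$ examples, and let $h_r$ be its predictor after them. For $K>1$, define

$$f=\sum_{r=0}^nK^rI_rh_r,\qquad Z=\sum_{r=0}^nK^r\,\mathbb EI_r\ge1.$$

Then $Yf_P^\ast\le Z$. Since $I_{n+1}=0$,

$$\mathbb E[Z-Yf_P^\ast]=2\sum_{r=0}^nK^r\,\mathbb EI_{r+1}\le2Z/K.$$

So $P(Yf_P^\ast<1/2)\le4/K$ for every realizable $P$. For large $K$, Lemma 2 shows that $\mathcal H$ is not nested.

**Nested classes.** Infinite VC dimension was treated above. For depth-two trees, use the same digits $i_1,\dots,i_m$ and partitions, with

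$$X=\sum_{j=1}^m i_jN^{-j}\,\big(1,(-1)^j\big)\in\mathbb R^2.$$

Let $h(x)=+1$ exactly when $x_1>X_1$ and $x_2>X_2$ are both true or both false. If $x$ first differs from $X$ in digit $j$, that digit determines both comparisons, and $h(x)=(-1)^j$. This is an $(m,1/N)$-nest.

Halfspaces are nested by Theorem 3 and case 1 of Theorem 1. ∎

## B Proofs for Sections 4 and 5

### B.1 Proof of the Upper Bound

A *$\tau$-sampler* for $P$ takes a weight function $w:\mathcal X\times\{-1,+1\}\to[0,1]$, with mean $p=\mathbb E_Pw$. It either fails or returns a fresh draw from $P_w=wP/p$. Whenever $p>\tau$, it fails with probability at most $1/2$. The next lemma is Freund's (1995) boost-by-majority argument in the form we need.

**Lemma 4.** *For $k\ge Cd$ and $T\ge1$, there is a deterministic algorithm with the following property. Given a $\tau$-sampler for a realizable $P$, it makes exactly $Tk$ calls and returns a classifier with expected error at most $e^{-T/8}+T\tau$.*

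*Proof.* Let $\xi_1,\dots,\xi_T$ be independent signs, each equal to $+1$ with probability $3/4$. Put $\Phi_t(v)=\Pr(v+\xi_{t+1}+\dots+\xi_T\le0)$, and start with $F_0=0$. In round $t$, make $k$ calls with

$$w_t(x,y)=\Phi_t(yF_{t-1}(x)-1)-\Phi_t(yF_{t-1}(x)+1).$$

Choose $h_t\in\mathcal H$ consistent with the returned examples by a fixed rule, and set $F_t=F_{t-1}+h_t$. Since $\Phi_{t-1}(v)=\frac34\Phi_t(v+1)+\frac14\Phi_t(v-1)$,

$$\mathbb E_P\Phi_t(YF_t)-\mathbb E_P\Phi_{t-1}(YF_{t-1})=\mathbb E_P\big[w_t\,(\mathbf 1\{h_t(X)\ne Y\}-\tfrac14)\big].$$

If $\mathbb E_Pw_t\le\tau$, this increment is at most $\tau$. Otherwise, at least $k/4$ calls succeed with probability at least $7/8$. By (F1) with $\alpha=1/8$, the expected error of $h_t$ on $P_{w_t}$ is then at most $1/4$, so the expected increment is at most zero.

Finally, $\Phi_0(0)\le e^{-T/8}$ by Hoeffding's inequality, and $\mathbb E_P\Phi_T(YF_T)$ bounds the error of $\operatorname{sign}F_T$. ∎

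*Proof of Theorem 2.* Take $T=\lceil16\log n\rceil$ and $J=Tk$, where $k$ is a sufficiently large constant multiple of $d$. Let

$$\varepsilon=\frac{130\,TJ^2}{n\min\{n,\ d+\log V\}}.$$

It suffices to achieve bias $\underline L(\varepsilon)$. If $\varepsilon\ge1/2$, use $f=0$. Otherwise $n\ge8J$. Choose $\lambda\ge0$ with $\ell(\lambda)+\varepsilon\lambda=\underline L(\varepsilon)$, and note that $\lambda\le\ell(0)/\varepsilon\le\ell(0)n^2$. If a random classifier $H$ has expected error at most $\varepsilon$, then Jensen's inequality and (1) give

$$\mathbb E\,\ell\big(Y\lambda\,\mathbb E_H H(X)\big)\le\mathbb E\,\ell(Y\lambda H(X))\le\ell(\lambda)+\varepsilon\lambda=\underline L(\varepsilon). \tag{7}$$

*Rejection sampling with cap $K$* examines up to $K$ fresh examples, accepts each with probability $w$, and returns the first one accepted. It fails with probability $(1-p)^K$, and otherwise returns a draw from $P_w$.

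**Small budget: $\log V<8J$.** Rejection sampling with cap $s=\lfloor n/J\rfloor$ is a $(1/s)$-sampler. Lemma 4 then uses at most $n$ examples and has expected error at most $n^{-2}+2TJ/n$. This is at most $\varepsilon$, because $d+\log V\le9J$. By (7), the learner $\lambda H$ has expected risk at most $\underline L(\varepsilon)\le\ell(0)\le V$. By (2), this bounds both its bias and its variance.

**Large budget: $\log V\ge8J$.** Put

$$r=\left\lfloor\frac{\min\{n,\log V\}}{4J}\right\rfloor\ge2,\qquad s=\left\lfloor\frac n{Jr}\right\rfloor\ge1.$$

Define the polynomial $\varphi(y)=\sum_{l=0}^{r-1}a_ly^l$ by

$$\varphi(\cos^2\theta)=\left(\frac{\sin r\theta}{r\sin\theta}\right)^2=\frac{U_{r-1}(\cos\theta)^2}{r^2},$$

where $U_i$ is the Chebyshev polynomial of the second kind. Then $\sum_l a_l=1$, and $0\le\varphi(y)\le\min\{1,1/(r^2(1-y))\}$ on $[0,1]$. The recurrence $U_{i+1}=2xU_i-U_{i-1}$ bounds the sum of the absolute coefficients of $U_i$ by $(1+\sqrt2)^i$. Hence $\sum_l|a_l|\le6^r$.

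Combine the output laws of rejection sampling with caps $ls$, using the coefficients $a_l$. The result is again a probability law: it fails with probability $\varphi((1-p)^s)$, and otherwise draws from $P_w$. If $p>\tau:=4/(r^2s)$, then

$$1-(1-p)^s\ge1-e^{-4/r^2}\ge2/r^2,$$

so the failure probability is at most $1/2$. The combined law is therefore that of a $\tau$-sampler.

Give each of the $J$ calls its own block of $rs$ training examples. Let $H_{l_1,\dots,l_J}(x;\mathcal D)$ be the output of Lemma 4 when call $i$ uses cap $l_is$, averaged over the acceptance coins. Define

$$f(x;\mathcal D)=\lambda\sum_{l_1,\dots,l_J}a_{l_1}\cdots a_{l_J}\,H_{l_1,\dots,l_J}(x;\mathcal D).$$

The probability of a sequence of answers is a product with one factor per call, and only the $i$th factor depends on $l_i$. Summing over each $l_i$ replaces that factor by the one for the combined sampler. Thus $f_P^\ast=\lambda\,\mathbb EH$, where $H$ is the output of Lemma 4 under the combined sampler. The expected error of $H$ is at most

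$$n^{-2}+\frac{4T}{r^2s}\le n^{-2}+\frac{64\,TJ^2}{n\min\{n,\log V\}}\le\varepsilon,$$

using $d\le\log V$. The bias bound follows from (7).

For finite $V$, we have $|f|\le\lambda6^{Jr}\le\ell(0)n^2\sqrt V$. The variance is at most the expected risk, which is at most $\ell(0)+\sup|f|\le2\ell(0)n^2\sqrt V$. This is at most $V$, because $\sqrt V\ge e^{4J}\ge n^{64k}\ge2\ell(0)n^2$ for our choice of $k$. ∎

### B.2 Proof of the Lower Bound

We need a stronger version of the doubling step, and a nest whose labels are hidden.

**Lemma 5.** *Let $1\le d\le n$ and $K\ge1$. Put $L=d+\log K$ and*

$$\varepsilon=\frac{d^2}{3200\,n\min\{n,L\}}.$$

*Let $q$ and $r$ be polynomials of the form $\sum_{l=0}^n c_l\binom nlt^l(1-t)^{n-l}$ with all $|c_l|\le K$. Suppose that $t^d$ divides $q$, that $|r|\le q$ on $[\varepsilon,1]$, and that $A=r(0)\ge1$. Then $q(t)\ge2A$ for some $t\in[\varepsilon,1]$.*

*Proof.* Suppose not, so that $|q|,|r|\le2A$ on $[\varepsilon,1]$. Let $M(\rho)$ be the maximum of $|q|$ and $|r|$ on the ellipse

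$$|z-\varepsilon|+|z-1|=(1-\varepsilon)\cosh\rho.$$

This ellipse is the image of $|\zeta|=e^\rho$ under $z=\frac{1+\varepsilon}2+\frac{1-\varepsilon}4(\zeta+\zeta^{-1})$. By Hadamard's three-circles theorem, $\log M$ is convex.

Let $\rho_0=d/\sqrt{n\min\{n,L\}}\le1$. We claim that $M(\rho_0)\le M_0:=2Ae^{3d/2}$. If $L\ge n$, this follows from (F3c). Otherwise, note that $|z|+|1-z|\le\cosh\rho\le e^{\rho^2/2}$ on the ellipse, so $M(\rho)\le Ke^{n\rho^2/2}$. At $\rho_1=\sqrt{L/n}$ this is at most $2Ae^{3L/2}$. Since $M(0)\le 2A$ and $\rho_0=(d/L)\rho_1$, convexity proves the claim.

As $\rho_0^2=3200\varepsilon$, the ellipse for $\rho_0$ encloses the disc $|z|\le400\varepsilon$. So $|q|,|r|\le M_0$ on this disc. For $t\in[\varepsilon,2\varepsilon]$, the Schwarz lemma gives $|r(t)|\le q(t)\le M_0\,200^{-d}$.

Let $\tilde r$ be the Taylor polynomial of $r$ at zero of degree $d-1$. Cauchy's estimates give $|r-\tilde r|\le2M_0\,200^{-d}$ on $[\varepsilon,2\varepsilon]$, so $|\tilde r|\le3M_0\,200^{-d}$ there. Apply (F3c) to $\tilde r$ on this interval at $z=0$, where $\cosh\rho=3$ and $e^\rho<6$. We obtain

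$$A=\tilde r(0)\le6^d\cdot3M_0\,200^{-d}=6A\left(\frac{6e^{3/2}}{200}\right)^d<A,$$

a contradiction. ∎

The map $(u,z)\mapsto(u,u^2,\dots,u^{d-1},z)$ turns $\operatorname{sign}(z-G(u))$ into a halfspace in $\mathbb R^d$, for every polynomial $G$ of degree less than $d$. We therefore work with these classifiers in the plane. The construction places flattened copies of a configuration along two parabolas, a device familiar from combinatorial geometry (e.g., Horton, 1983).

**Lemma 6.** *For all $m,N\ge1$ and $d\ge2$, there are independent finite-valued variables $g_j,a_j,s_j$ for $j=1,\dots,m$, with each $s_j$ a fair sign, and a point $X$ determined by them, such that the following holds. Call $(g_i,a_i,s_i)_{i<j}$ the history before level $j$. Let $Q_j$ be the law of $(X,s_j)$ given this history and $g_j$.*

- *(a) For every outcome, a single halfspace has error at most $1/N$ on each of $Q_1,\dots,Q_m$.*
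- *(b) Fix the history before level $j$, but not $g_j$. Let $S$ consist of fewer than $d$ further independent draws from $Q_j$. Then the laws of $(X,S)$ given $s_j=+1$ and given $s_j=-1$ are within total variation $d/N$.*

*Proof.* Let $a_j$ be uniform on $\{1/N,2/N,\dots,1\}$. Let $T_j(u)=s_j(1+2a_ju-a_j^2)$, the tangent to $s_j(1+u^2)$ at $a_j$. Start from $U_{m+1}=Z_{m+1}=0$ and $G_{m+1}=0$. For $j=m,\dots,1$, define

$$\begin{aligned}
U_j&=a_j+\alpha_jU_{j+1},\\
Z_j&=g_j(U_j)+T_j(U_j)+\eta_jZ_{j+1},\\
G_j(u)&=g_j(u)+T_j(u)+\eta_jG_{j+1}\big((u-a_j)/\alpha_j\big).
\end{aligned}$$

Put $X=(U_1,Z_1)$. At each level we choose the constants $\alpha_j,\eta_j>0$, and then the law of the random polynomial $g_j$, as follows.

**The constants.** Compare two outcomes that have the same $g_j$, and mark the second with primes. If $(a_j',s_j')=(a_j,s_j)$, then

$$Z_j'-G_j(U_j')=\eta_j\big(Z_{j+1}'-G_{j+1}(U_{j+1}')\big). \tag{8}$$

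Now suppose that $a_j'\ne a_j$. Dropping the index, $T'(a')-T(a')$ equals $s'(a-a')^2$ if $s'=s$, and equals $s'(2+a'^2+2aa'-a^2)$ otherwise. In both cases it has sign $s'$. The deeper variables take finitely many values. So we can choose $\alpha_j$ small, and then $\eta_j$ small, such that

$$a_j'\ne a_j\quad\Longrightarrow\quad U_j'\ne U_j\ \text{ and }\ \operatorname{sign}\big(Z_j'-G_j(U_j')\big)=s_j'. \tag{9}$$

These choices do not depend on $g_j$, which cancels.

**The law of $g_j$.** Consider all polynomials

$$2v\prod_{u'\in\mathcal U}\frac{u-u'}{u_0-u'},$$

where $(u_0,v)$ is a possible value of $(U_j,T_j(U_j))$ and $\mathcal U$ is a set of fewer than $d$ other possible values of $U_j$. There are finitely many, say $p_1,\dots,p_R$, all of degree less than $d$. Let $g_j=\sum_ic_ip_i$, with the $c_i$ independent and uniform on $\{1,\dots,N\}$. Adding any $p_i$ to $g_j$ changes its law by at most $1/N$ in total variation.

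**Property (a).** Use the classifier $\operatorname{sign}(z-G_1(u))$. A draw from $Q_j$ shares the history before level $j$, and also $g_j$. By (8) and (9), it is classified correctly unless $a_j'=a_j$. This has probability $1/N$.

**Property (b).** Given the history, $X$ is a function of $(U_j,Z_j)$, and likewise for each point of $S$. Condition on $a_j$, on the deeper levels, and on the fresh variables that generate $S$, so that only $g_j$ and $s_j$ remain random. Except with probability at most $(d-1)/N$, no point of $S$ shares the value $a_j$. In that case, changing $s_j$ from $+1$ to $-1$ changes only $Z_j$. Adding a suitable $p_i$ to $g_j$ restores $Z_j$ and leaves $S$ unchanged. The total variation is therefore at most $(d-1)/N+1/N$. ∎

*Proof of Theorem 3.* Let $f$ have worst-case bias $b$ and worst-case variance at most $V$. A bounded learner has finite worst-case variance, so we may assume $V<\infty$. Put $K=4e(n+1)^2V$, and let $\varepsilon$ be as in Lemma 5. Since $\log K\le C\log(nV)$ and $\varepsilon\le1$, it suffices to derive a contradiction from

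$$b\le\min\{\ell(1),\ \varepsilon\ell(0)/2\}.$$

Fix $m\ge3$ with $2^{m-2}>\Lambda$, and apply Lemma 6 with $N\to\infty$. For a probability vector $\lambda$, let $P_\lambda=\sum_i\lambda_iQ_i$, and let $D_\lambda$ be $n$ fresh examples from $P_\lambda$.

Suppose $\lambda$ is supported on $\{1,\dots,j\}$. Then $P_\lambda$ is determined by the history before level $j$ and by $g_j$. Given these, $(X,s_j)$ is a draw from $Q_j$ that is independent of $D_\lambda$. By Lemma 6(a), (F2), (2) and $b\le V$,

$$\lambda_j\,\mathbb E\,\ell\big(s_jf^\ast_{P_\lambda}(X)\big)\le b+o(1),\qquad\lambda_j\,\mathbb E\,\ell\big(s_jf(X;D_\lambda)\big)\le2V+o(1). \tag{10}$$

Consider the numbers $\mathbb E[s_if(X;D)]$ and $\mathbb E|f(X;D)|$, where each example of $D$ comes from a prescribed level. There are finitely many, and they are bounded. Pass to a subsequence of $N$ along which they all converge. From now on, expectations of these two forms denote their limits.

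**The variance bounds the outputs.** Let $\lambda$ be supported on $\{1,\dots,j\}$ with $j<m$. Mix in level $j+1$ with weight $1/(n+1)$. With probability at least $1/e$, no training example comes from the new level, and the training set is then distributed as $D_\lambda$. By Lemma 6(b), the sign $s_{j+1}$ is asymptotically independent of $(X,D_\lambda)$. Since $\ell(v)+\ell(-v)\ge|v|$, the second part of (10) gives

$$\mathbb E|f(X;D_\lambda)|\le4e(n+1)V. \tag{11}$$

**The expected margin doubles.** We show that for each $j<m$, some $\lambda$ supported on $\{1,\dots,j\}$ satisfies

$$\mathbb E[s_jf(X;D_\lambda)]\ge2^{j-1}. \tag{12}$$

For $j=1$, this follows from (10), Jensen's inequality and $b\le\ell(1)$.

Now let $2\le j<m$, and let $\lambda$ satisfy (12) at level $j-1$. Put $\lambda^t=(1-t)\lambda+t\,e_j$, where $e_j$ is the $j$th unit vector, and define

$$q(t)=\mathbb E[s_jf(X;D_{\lambda^t})],\qquad r(t)=\mathbb E[s_{j-1}f(X;D_{\lambda^t})].$$

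Then $r(0)\ge2^{j-2}\ge1$. We check the other hypotheses of Lemma 5.

Condition on the number $l$ of examples drawn from level $j$. This writes $q$ and $r$ in the required form, with the conditional expectations as coefficients. At $t=l/n$, the count $l$ is a mode of the binomial distribution, so it has probability at least $1/(n+1)$. By (11), every coefficient has absolute value at most $K$.

The examples from earlier levels depend only on the history before level $j$. By Lemma 6(b), the coefficients of $q$ with $l<d$ therefore vanish. So $t^d$ divides $q$.

Finally, each of the events $s_j=\pm s_{j-1}$ has probability $1/2$, and the conditional mean of $s_jf^\ast_{P_{\lambda^t}}(X)$ on it is $q(t)\pm r(t)$. For $t\ge\varepsilon$, (10) and Jensen's inequality give

$$\ell\big(q(t)\pm r(t)\big)\le2b/t\le\ell(0).$$

Hence $|r|\le q$ on $[\varepsilon,1]$.

Lemma 5 now gives a $t$ with $q(t)\ge2^{j-1}$, so $\lambda^t$ satisfies (12). At $j=m-1$ we obtain $2^{m-2}\le\Lambda$, a contradiction. ∎

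*Proof of Corollary 2.* Part 1 is Lemma 4 with $\tau=0$, followed by the rescaling in (7). For parts 2 and 3, the central model of an average of learners is the central model of a single learner, namely their pointwise average on a common training set. Its worst-case expected risk is therefore at least $\mathrm{bias}_n(\mathcal H)$, where $n$ is the number of examples per model. By (3), this value can be approached. The two claims now follow from Theorems 1 and 3. ∎
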